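# CHECKING THE VOLUME OF A CONVEX BODY: A CASE WHERE INTERACTION PROVABLY HELPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a convex body in $\mathbf R^n$, given by a membership oracle. We ask how many oracle calls are needed to check a volume that someone else has computed. We show that an untrusted prover can establish $\mathrm{vol}_nK$, within a factor $1+\epsilon$, to a verifier who makes $O(n\epsilon^{-1}\log^4(n/\epsilon))$ calls. Both parties run in polynomial time. The number of calls is optimal up to logarithmic factors, whereas finding the volume unaided is known to require $\Omega(n^2/\log n)$ calls.

## 1 Introduction

A volume is often measured by one person and paid for by another. Kepler began his study of wine barrels because he doubted the way in which a merchant had gauged the barrels sold to him. A buyer in this position can always repeat the measurement. We are concerned with whether there is anything cheaper to do, when the barrel is a convex body of large dimension.

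Dyer and Frieze [6] survey the problem of measuring such a body through an oracle. No deterministic polynomial time algorithm comes close to the volume [2, 9], but a randomized one approximates it to any required accuracy [7]. They observe that the deterministic lower bound weakens when an algorithm has many possible computations, and they also show how a volume estimator can guide the choice of a random point. Suppose now that such guidance comes from a party who may be lying. *How many oracle calls must we make ourselves before we can believe the answer?*

We show that about $n/\epsilon$ calls are necessary and sufficient. Without help, $\Omega(n^2/\log n)$ calls are needed for a small fixed $\epsilon$, by a theorem of Rademacher and Vempala [23]. Thus checking is provably easier than computing. The two sides of the check also turn out to differ. An overestimate can be exposed with $O(1/\epsilon+\log n)$ calls, and the factor $n$ is needed only against underestimates.

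We know of no earlier work on this question. The nearest results concern arbitrary finite sets. Goldwasser and Sipser [12] gave a protocol for proving that a set is large. Fortnow [11] gave one for proving that it is small, but there the verifier must hold a secret random element of the set, which in our setting would itself be expensive to obtain. In neither protocol is the prover efficient in general. Our model is similar to that of interactive proofs of proximity [10, 24], and to their analogues for probability distributions [3, 14].

The model is set out in Section 2, and the lower bound is proved in Section 3. Section 4 describes the protocol and its analysis. Section 5 treats one-sided checks.

## 2 The model

We use the oracles of Grötschel, Lovász and Schrijver [13]. Given a rational point $x$ and a tolerance $\delta>0$, a *weak membership* oracle asserts either that $x$ is within distance $\delta$ of $K$, or that the ball $B(x,\delta)$ is not contained in $K$. A *strong separation* oracle either asserts that $x\in K$, or supplies a hyperplane separating $x$ from $K$. The body comes with a *guarantee* $B(x_0,r_0)\subseteq K\subseteq B(x_0,R_0)$, and $\langle K\rangle$ is $n$ plus the number of bits in the guarantee. We assume $n\ge2$. A number $\hat V$ is an *$\epsilon$-approximation* if

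$$1/(1+\epsilon)\le \mathrm{vol}_n(K)/\hat V\le 1+\epsilon .$$

A randomized *verifier*, with access to the oracle, exchanges messages with a *prover*. It then either rejects or announces a number. We call this an *$\epsilon$-checking protocol* if the following hold for every $K$.

* *Completeness.* With the honest prover, the verifier announces an $\epsilon$-approximation with probability at least $3/4$.
* *Soundness.* With any prover whatever, the verifier announces a number which is not an $\epsilon$-approximation with probability at most $1/4$.

The *cost* is the largest number of oracle calls made by the verifier. A dishonest prover may know $K$ completely and has unlimited time. No cryptographic assumption is made.

## 3 Hardness of checking

A prover may pretend that $K$ is slightly smaller than it is. If there are many separate places in which the missing piece could lie, the verifier must look in most of them.

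**Theorem 1** *Let $2^{-n}\le\epsilon<1/12$. Every $\epsilon$-checking protocol has cost at least*

$$\frac{n}{12\,\epsilon\,(\log_2(1/\epsilon))^2},$$

*even with a strong separation oracle and no limit on running times.*

**Proof** Let $d\ge3$ be the largest integer with $2^{1-d}/(d-2)>3\epsilon$. Then $d\le\log_2(1/\epsilon)\le n$, and maximality gives $2^d\ge1/(3\epsilon d)$.

The cross-polytope $Q\subseteq\mathbf R^d$ is defined by the inequalities $v\cdot x\le1$, for $v\in\{-1,1\}^d$. The point $v/(d-2)$ violates only the inequality indexed by $v$, and does so by $2/(d-2)$. Adjoining it to $Q$ erects a pyramid on one facet, and multiplies the volume by

$$1+2^{1-d}/(d-2)>(1+\epsilon)^2 .$$

Let $K_0$ be the product of $\lfloor n/d\rfloor$ copies of $Q$ and enough copies of $[-1,1]$ to make up the dimension. The copies of $Q$ contribute

$$M=\lfloor n/d\rfloor2^d\ge n/(6\epsilon d^2)$$

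inequalities. For the $i$th of these, obtain $K_i$ by enlarging the corresponding factor as above. Then $K_i$ contains $K_0$ and satisfies all its other inequalities. No number is an $\epsilon$-approximation for both $K_0$ and $K_i$. All these bodies have the guarantee $(0,1/n,n)$.

Let the oracle for $K_0$ return the first violated inequality, if there is one. Its answer is valid for $K_i$ unless it is inequality $i$, and we let the oracle for $K_i$ agree with it in all other cases. Run a protocol of cost $q$ on $K_0$ with the honest prover. For some $i$, inequality $i$ is returned with probability at most $q/M$.

On input $K_i$, a prover who behaves as though the body were $K_0$ therefore has a wrong number announced with probability at least $3/4-q/M$. Hence $q\ge M/2$. □

**Remark 1** A prover does not remove the need for randomness. Run a deterministic verifier on the unit ball, with a membership oracle. The same accepting conversation is valid for the convex hull of the points $\pm e_i$ and the queried points in the ball. By Elekes' theorem [9], this hull has at most $(q+2n)2^{-n}$ of the volume of the ball.

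## 4 Randomized volume checking

Our main result is that Theorem 1 is nearly sharp.

**Theorem 2** *For $0<\epsilon\le1$ there is an $\epsilon$-checking protocol of cost*

$$O\left(\frac n\epsilon\log^4\frac n\epsilon\right)$$

*for convex bodies given by a weak membership oracle. The verifier's coins are public. The verifier and the honest prover, who uses the same oracle, run in time polynomial in $\langle K\rangle$ and $1/\epsilon$.*

For comparison we display some bounds on the number of membership tests. The asterisk suppresses logarithmic factors.

| | Task | Tests |
|---|---|---|
| Dyer and Frieze [6] | computing | $O^*(n^8\epsilon^{-2})$ |
| Cousins and Vempala [5] | computing, $K$ well rounded | $O^*(n^3\epsilon^{-2})$ |
| Rademacher and Vempala [23] | computing, $\epsilon$ small and fixed | $\Omega(n^2/\log n)$ |
| This paper | checking | $O^*(n\epsilon^{-1})$ |

See [19] for the cost of rounding, and [4] for the dependence on $\epsilon$ in fixed dimension.

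The idea is as follows. The volume is determined by the integral of a log-concave weight function. If we blur this function with a very wide Gaussian, a claim about its integral becomes a claim about one value of the blurred function. We remove the blur gradually while following a random walk. Throughout, the prover is held to a claim about the logarithm of the blurred function *and about its gradient* at the current point.

The verifier updates these claims in such a way that an error in the value can be removed only by making an error in the gradient. Convexity prevents an error in the gradient from shrinking on average. At the end, both claims can be spot-checked with two oracle calls.

The successive reduction of one claim to another is modelled on the sum-check protocol [21]. The honest walk is Föllmer's process, whose drift is known to be a martingale (see Lehec [18]). After a change of time it is Eldan's stochastic localization [8]. Its contraction properties for log-concave measures were studied by Mikulincer and Shenfeld [22]. What we need here is an analysis of the walk when an adversary steers it.

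We describe the protocol first, and then develop the parts of its analysis.

### 4.1 The protocol

Let $C_1,C_2,C_3$ be sufficiently large absolute constants, chosen in that order. The letter $C$ denotes other absolute constants. By reducing $\epsilon$ by a bounded factor, we may assume that $N=n/\epsilon$ is an integer and is large in terms of all these constants. Put

$$\ell=\lceil\ln N\rceil,\qquad \eta=N^{-4},\qquad T=N^4,\qquad \sigma=N^{-7},\qquad m=N^{16},$$

$$\kappa=C_1\ell+4,\qquad r=\frac1{8\sqrt\kappa},\qquad L=\frac nr,\qquad t_1=10C_2\ell^2,\qquad p_0=\frac{\epsilon}{C_3n\ell^4}.$$

The step length $h$ is $N^{-k}$ for a sufficiently large fixed integer $k$. We have made no effort to reduce the running time. Real numbers, including Gaussian samples, are rounded to polynomially many bits, and all the estimates below leave room for this. We write $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $\xi$ for a standard Gaussian vector.

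**Rounding.** The prover sends a polynomially long list of points, supposedly drawn uniformly from $K$. The verifier makes a rational affine change of coordinates after which the list has mean $0$ and covariance matrix between $I$ and $2I$. It checks that, for $y$ uniform on the list,

$$\mathbf{Var}(y^TBy)\le C_1\ell\,\|B\|_{HS}^2\quad\text{for all symmetric }B. \tag{1}$$

This amounts to testing whether a quadratic form is positive semidefinite. It then submits $200\kappa$ random members of the list to the oracle, with tolerance $\eta$. It rejects if the list is degenerate or any of these tests fails.

We use the new coordinates from now on; the Jacobian is restored when the answer is announced. We show in Section 4.5 that the verifier may now assume $B(0,r)\subseteq K$. Define

$$g(x)=n\inf\{\lambda>0:x\in\lambda K\}.$$

This function is convex, subadditive and $L$-Lipschitz, and

$$\int e^{-g(x)}dx=n!\,n^{-n}\,\mathrm{vol}_n(K). \tag{2}$$

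**The claim.** The prover sends a number $\hat V>0$ and a vector $a$ with $|a|\le4$. The verifier puts

$$c_0=\ln(n!\,n^{-n}\hat V)-\tfrac n2\ln(2\pi T).$$

It conducts $\lceil2/p_0\rceil$ successive *trials*, and announces $\hat V$ if none ends in rejection. A trial consists of a walk followed by an audit.

**The walk.** Start with $t=T$, $Z=0$, $S=a/T$ and $c=c_0$. At each step the prover sends a symmetric matrix $H$. The verifier uses it provided that

$$\|I+tH\|\le2\min\{1,t_1/t\}\quad\text{and}\quad|S|\le2L. \tag{3}$$

Otherwise it uses $H=-I/t$ if $t\ge1$, and $H=0$ if $t<1$. It then draws and reveals a Gaussian vector $\Delta$ with mean $0$ and covariance $hI$, and makes the simultaneous updates

$$Z\leftarrow Z+hS+\Delta,\qquad S\leftarrow S+H\Delta,\qquad c\leftarrow c+S\cdot\Delta+\tfrac12h|S|^2,\qquad t\leftarrow t-h.$$

The walk ends when $t=\sigma^2$. It makes no oracle calls.

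**The audit.** The verifier draws and reveals independent standard Gaussians $\xi_1,\dots,\xi_m$, and puts $x_j=Z+\sigma\xi_j$. The prover sends nonnegative numbers $v_j$, supposedly equal to $g(x_j)$. With $\bar v$ their mean, the verifier checks that

$$\max_jv_j-\min_jv_j\le16\sigma L\sqrt\ell,\qquad|\bar v+c|\le\frac\epsilon{20},\qquad\Big|S+\frac1{m\sigma}\sum_j(v_j-\bar v)\xi_j\Big|\le N^{-3}. \tag{4}$$

Finally it chooses one index $j$ at random. It asks the oracle to confirm that $nx_j/(v_j+2\sigma\eta)$ is inside $K$ and, if $v_j>2\sigma\eta$, that $nx_j/(v_j-2\sigma\eta)$ is outside. It rejects if any check fails.

The tolerance for these two calls is taken below $r\sigma\eta/(v_j+2\sigma\eta)$. Since $B(0,r)\subseteq K$, the last check then succeeds if $|v_j-g(x_j)|\le\sigma\eta$, and fails if $|v_j-g(x_j)|>3\sigma\eta$.

The cost is $O(\kappa+1/p_0)=O(n\ell^4/\epsilon)$, as required. It remains to prove soundness and completeness.

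### 4.2 Log-concave measures and the heat equation

We use the following facts about a log-concave probability measure on $\mathbf R^n$ with covariance matrix $A$. Its marginals are log-concave. A one-dimensional marginal with standard deviation $v$ has density at most $1/v$, and its $k$th absolute central moment is $O(v^k)$ for each fixed $k$. (See [20].) The one deep result we need is Klartag's isoperimetric bound [15], in the form

$$\mathbf{Var}(F)\le C\ln n\,\|A\|\;\mathbf E|\nabla F|^2\quad\text{for all smooth }F. \tag{5}$$

Let $f$ be a convex Lipschitz function on $\mathbf R^n$, and put

$$u(t,z)=u_f(t,z)=\ln\mathbf E\,e^{-f(z+\sqrt t\,\xi)}.$$

This is smooth for $t>0$, and concave in $z$ by Prékopa's theorem. The heat equation gives

$$\partial_tu=\tfrac12\mathrm{Tr}\,\nabla^2u+\tfrac12|\nabla u|^2. \tag{6}$$

Let $\mu_{t,z}$ be the log-concave probability measure with density proportional to $\exp(-f(x)-|x-z|^2/2t)$. Write $\bar x$ for its mean and $A=A(t,z)$ for its covariance. Differentiation gives

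$$\nabla u=\frac{\bar x-z}t=-\int\nabla f\,d\mu_{t,z},\qquad I+t\nabla^2u=\frac At. \tag{7}$$

In particular $-I/t\preceq\nabla^2u\preceq0$ and $A\preceq tI$.

For large $t$, the function $u_g$ records the volume. A random vector $X$ with density proportional to $e^{-g}$ can be written $\Gamma U/n$, where $U$ is uniform on $K$ and $\Gamma$ is an independent gamma variable of shape $n+1$. Hence

$$\mathbf EXX^T\preceq3\,\mathbf EUU^T. \tag{8}$$

By (2) and Jensen's inequality,

$$0\le\ln\frac{\mathrm{vol}_n(K)}{\hat V}-\big(u_g(T,0)-c_0\big)\le\frac{\mathbf E|X|^2}{2T}. \tag{9}$$

For small $t$, the function $u_f$ records the local behaviour of $f$.

**Lemma 1** *If $f$ has Lipschitz constant $L'=O(n\ell)$, then for every $z$,*

$$|u(\sigma^2,z)+f(z)|\le\eta,\qquad|\nabla u(\sigma^2,z)+\mathbf E\nabla f(z+\sigma\xi)|\le\eta.$$

**Proof** Let $F=\exp(f(z)-f(z+\sigma\xi))$. Then

$$\mathbf E|F-1|\le\mathbf E\big(e^{\sigma L'|\xi|}-1\big)=O(\sigma L'\sqrt n).$$

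Now $u+f(z)=\ln\mathbf EF$ and $\nabla u=-\mathbf E[F\,\nabla f(z+\sigma\xi)]/\mathbf EF$. The two errors are therefore $O(\sigma L'\sqrt n)$ and $O(\sigma L'^2\sqrt n)$. Both are $O(\ell^2N^{-9/2})$. □

### 4.3 The random walk

Fix the prover's strategy in a trial. We regard the vectors $\Delta$ as increments of a Brownian motion $W_s$, where $0\le s\le\tau=T-\sigma^2$. Throughout, $t$ stands for $T-s$.

Each matrix is chosen before the corresponding increment is drawn. The matrices actually used therefore form an adapted step function $H_s$. Since $h$ is small, we have at all times

$$\|H_s\|\le3/t,\qquad\|I+tH_s\|\le3\min\{1,t_1/t\}. \tag{10}$$

Define the *ideal walk*, with the same starting values as before, by

$$dZ=S\,ds+dW,\qquad dS=H\,dW,\qquad dc=S\cdot dW+\tfrac12|S|^2ds.$$

The verifier computes the ideal $S$ at the grid times, apart from rounding. Its other two quantities are the left-endpoint sums for the integrals defining $Z$ and $c$. The largest oscillation of $W$ over a step has fourth moment $O(n^2Th)$. Also $\|H\|$ and $\mathbf E\sup|S|^4$ are bounded by powers of $N$ which do not depend on $h$.

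Let $\mathcal E$ be the greatest difference between an ideal value during a step and the computed value at either end of that step. The preceding bounds and the martingale moment inequalities give

$$\mathbf E\,\mathcal E^2\le N^Ch^{1/2}, \tag{11}$$

with $C$ independent of $h$. We may thus assume that $\mathcal E\le N^{-30}$, except with probability $N^{-30}$.

**Lemma 2** *We have $\mathbf E|S_\tau|^2\le10N^{15}$ and $\Pr(|S_\tau|>3L)\le2N^{-30}$. Moreover, if $b=20\sqrt{t_1\ell}$, then for every unit vector $\theta$,*

$$\Pr(|\theta\cdot Z_\tau|>b-1)\le N^{-6}.$$

**Proof** By (10), $\mathbf E|S_\tau-S_0|^2\le9n/\sigma^2$, which gives the first bound.

While $t\ge\frac12$, each coordinate of $S$ is a martingale with quadratic variation at most $18$. Hence $|S|\le L$ throughout this period, except with probability at most $2n\exp(-L^2/144n)\le N^{-30}$. When $t<1$, the computed $S$ is frozen as soon as its length exceeds $2L$. Together with the bound on $\mathcal E$, this proves the second assertion.

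For the third, observe that

$$d(Z+tS)=(I+tH)\,dW.$$

Thus $\theta\cdot(Z+tS)$ is a martingale which starts in $[-4,4]$ and, by (10), has quadratic variation at most $18t_1$. It moves by more than $15\sqrt{t_1\ell}$ with probability at most $2e^{-25\ell/4}$. Finally, $\sigma^2|S_\tau|\le1$ whenever $|S_\tau|\le3L$. □

We think of $c$ and $S$ as the prover's claims for $u$ and $\nabla u$. Relative to a convex Lipschitz function $f$, their *errors* are

$$Y_s=u_f(t,Z_s)-c_s,\qquad D_s=\nabla u_f(t,Z_s)-S_s.$$

**Lemma 3** *The errors satisfy*

$$dY=D\cdot dW-\tfrac12|D|^2ds,\qquad dD=-(\nabla^2u)D\,ds+(\nabla^2u-H)\,dW. \tag{12}$$

*Consequently $e^Y$ is a supermartingale and $|D|$ is a submartingale.*

**Proof** Itô's formula and (6) give

$$du=\nabla u\cdot dZ-\tfrac12|\nabla u|^2ds,\qquad d(\nabla u)=\nabla^2u\,(dZ-\nabla u\,ds).$$

Substituting $dZ=S\,ds+dW$ gives (12). Thus $e^Y$ is a positive local martingale, and hence a supermartingale.

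Since the Euclidean norm is convex, $d|D|\ge(D/|D|)\cdot dD$, where $D/|D|$ is read as $0$ when $D=0$. (Apply Itô's formula to $\sqrt{|D|^2+\gamma^2}$ and let $\gamma\to0$.) The drift on the right is nonnegative because $u$ is concave, and the coefficient of $dW$ is bounded. □

### 4.4 The growth of errors

Lemma 3 is not enough by itself. The walk is long, so a very small error $D$, maintained for a long time, could change $Y$ appreciably. We must show that errors made when $t$ is large are amplified. By (7) and (12), this happens as long as $A_s=A(t,Z_s)$ is much smaller than $t$.

In this section suppose that $\|A(T,0)\|\le\Lambda$, where $1\le\Lambda\le N$, and put

$$t_*=C_2\Lambda\ell^2,\qquad d_*=t_*^{-1/2}.$$

The next lemma adapts the usual covariance estimate for stochastic localization [8, 16, 17] to allow for the prover's steering.

**Lemma 4** *Let $\mathcal B$ be the event that $\|A_s\|\ge2\Lambda$ at some time with $t\ge t_*$, while $|D|<d_*$ at all earlier times. Then $\Pr(\mathcal B)\le\eta$. This holds for every bounded adapted $H$.*

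**Proof** Let $y=x-\bar x$, where $x$ has distribution $\mu_{t,Z_s}$. Put $M_v=\mathbf E[(v\cdot y)yy^T]$ and $M_i=M_{e_i}$. For a polynomial $F$, Itô's formula and the heat equation give

$$d\int F\,d\mu_{t,Z_s}=\frac1t\,\mathbf{Cov}(F,x)\cdot(dZ-\nabla u\,ds).$$

Here $dZ-\nabla u\,ds=dW-D\,ds$. Applying this to the first and second moments, we obtain

$$dA=\frac1t\sum_iM_i\,dW_i-\frac1tM_D\,ds-\frac1{t^2}A^2ds. \tag{13}$$

The bounds on one-dimensional moments give $\|M_v\|\le C\|A\|^{3/2}|v|$. Also, for a unit vector $\theta$, the Cauchy–Schwarz inequality and (5) give

$$\|M_\theta\|_{HS}^2=\mathbf E[(\theta\cdot y)\,y^TM_\theta y]\le\|A\|^{1/2}\big(C\ell\|A\|^2\|M_\theta\|_{HS}^2\big)^{1/2}.$$

Since $\theta^T(\sum_iM_i^2)\theta=\|M_\theta\|_{HS}^2$, it follows that $\|\sum_iM_i^2\|\le C\ell\|A\|^3$.

Let $k=20\ell$ and $\Phi=\mathrm{Tr}A^k$. The second derivative of $\Phi$ in a symmetric direction $M$ is at most $k^2\,\mathrm{Tr}(A^{k-2}M^2)$. By Hölder's inequality,

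$$\|A\|^j\,\mathrm{Tr}A^{k-j}\le n^{j/k}\Phi\le2\Phi\qquad(j=1,2).$$

Stop the process when $\|A\|\ge2\Lambda$, or $|D|\ge d_*$, or $t=t_*$. Until then, (13) shows that the drift of $\Phi$ is at most

$$C\Phi\left(\frac{k\sqrt\Lambda\,d_*}t+\frac{k^2\ell\Lambda}{t^2}\right).$$

The coefficient of $\Phi$ has integral over $[t_*,T]$ at most $Ck(4/\sqrt{C_2}+20/C_2)$. We choose $C_2$ to make this at most $k/10$.

The stopped value of $\Phi$ then has expectation at most $n\Lambda^ke^{k/10}$. On $\mathcal B$ it is at least $(2\Lambda)^k$. Hence $\Pr(\mathcal B)\le n2^{-k}e^{k/10}\le\eta$. □

We can now prove the main estimate. A prover who removes an error in the value must finish with an error in the gradient.

**Lemma 5** *Suppose also that $\Lambda\ge t_1$. If $Y_\tau\le Y_0-\epsilon/8$ with probability at least $0.9$, then*

$$\mathbf E|D_\tau|\ge\epsilon d_*/200.$$

**Proof** Put $R=\max\{1,t/t_*\}D$ and $\lambda=\epsilon d_*/50$. Let $\rho$ be the first time at which $|R|\ge\lambda$.

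Stop the martingale $\int D\cdot dW$ when its quadratic variation reaches $\epsilon^2/1000$. By Chebyshev's inequality, its final absolute value is at least $\epsilon/10$ with probability at most $0.1$. The hypothesis and (12) therefore show that $\int_0^\tau|D|^2ds>\epsilon^2/1000$ with probability at least $0.8$. But $\int_0^\tau|D|^2ds\le2t_*\sup|R|^2$. Hence

$$\Pr(\rho\le\tau)\ge0.8. \tag{14}$$

We define a further stopping time $\nu$. If $\rho$ does not occur, let $\nu=\tau$. If it occurs with $t\le t_*$, let $\nu=\rho$; in this case $|D_\nu|\ge\lambda$. If it occurs with $t>t_*$, let $\nu$ be the first time from $\rho$ onwards at which $|D|\ge d_*$, or $t=t_*$, or $\|A\|\ge2\Lambda$.

Consider the last case. Before $\rho$ we have $|D|<\lambda\le d_*$, so $\|A_\nu\|\ge2\Lambda$ implies $\mathcal B$. Consequently

$$|D_\nu|\ge\min\{|R_\nu|,d_*\}\quad\text{outside }\mathcal B. \tag{15}$$

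Between $\rho$ and $\nu$, equations (7) and (12) give

$$dR=-\frac A{t^2}R\,ds+\frac1{t_*}\left(\frac At-(I+tH)\right)dW.$$

The matrix $A/t^2$ has norm at most $2\Lambda/t^2$. By (10), the coefficient of $dW$ has norm at most $5\Lambda/(t\,t_*)$. Multiply $|R|$ by the integrating factor $\exp(\int_\rho^s2\Lambda t^{-2}ds)$, which lies between $1$ and $2$. Arguing as in Lemma 3, we obtain

$$2|R_\nu|\ge\lambda+\zeta,$$

where $\zeta$ is the increment from $\rho$ to $\nu$ of a martingale with quadratic variation at most

$$100\Lambda^2/t_*^3=\big(10d_*/(C_2\ell^2)\big)^2.$$

Conditionally on the history up to $\rho$, we have $\mathbf E\zeta=0$. The Gaussian tail bound for martingales also gives $\mathbf E(\zeta-d_*)_+\le\eta$. Since $\lambda\le d_*$,

$$2\min\{|R_\nu|,d_*\}\ge\min\{\lambda+\zeta,2d_*\}\ge\lambda+\zeta-(\zeta-d_*)_+ .$$

Thus the right side of (15) has conditional expectation at least $(\lambda-\eta)/2$.

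Combining the cases, and using (14) with Lemmas 3 and 4, we have

$$\mathbf E|D_\tau|\ge\mathbf E|D_\nu|\ge0.4\lambda-2\eta\ge\lambda/4. \qquad □$$

### 4.5 The oracle tests

We next justify the two places at which the verifier consults the oracle.

**Lemma 6** *If the list passes (1) but $B(0,r)\not\subseteq K$, then some listed point is outside $K$, and the rounding step rejects with probability at least $0.99$.*

**Proof** There is a unit vector $\theta$ with $\theta\cdot x<r$ on $K$. Let $X=\theta\cdot y$, where $y$ is uniform on the list. Then $\mathbf EX=0$ and $1\le\mathbf EX^2\le2$. Taking $B=\theta\theta^T$ in (1) gives $\mathbf EX^4\le\kappa$.

By Hölder's inequality $\mathbf E|X|\ge\kappa^{-1/2}$, and so $\mathbf EX_+\ge4r$. The Cauchy–Schwarz inequality now gives

$$\Pr(X\ge2r)\ge(2r)^2/2=1/(32\kappa).$$

These points are at distance at least $r>\eta$ from $K$. The $200\kappa$ samples miss them all with probability at most $e^{-6}$. □

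From now on assume $B(0,r)\subseteq K$, and put

$$G(z)=\mathbf E\nabla g(z+\sigma\xi)=\sigma^{-1}\mathbf E[g(z+\sigma\xi)\,\xi].$$

The second expression comes from Gaussian integration by parts. It shows that $G$ is $(L/\sigma)$-Lipschitz.

**Lemma 7** *Condition on the computed values $Z,S,c$ at the end of the walk.*

*(a) If $|g(Z)+c|>\epsilon/15$, the audit rejects with probability $1-O(\eta)$.*

*(b) In every case, it rejects with probability at least*

$$\min\left\{1,\frac{|S+G(Z)|-2N^{-3}}{434L\ell}\right\}-O(\eta).$$

*(c) If $|g(Z)+c|\le\epsilon/30$ and $|S+G(Z)|\le N^{-3}/2$, a prover who reports the values $g(x_j)$ to sufficient precision passes with probability $1-O(\eta)$.*

**Proof** Write $g_j=g(x_j)$, and let $\bar g$ and $\bar\xi$ denote sample means. Choose a unit vector $\theta$ with $\theta\cdot(S+G(Z))=|S+G(Z)|$. It is fixed before the $\xi_j$ are drawn. With probability $1-O(\eta)$ we have, for all $i$ and $j$,

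$$|g_i-g_j|\le14\sigma L\sqrt\ell,\qquad|g_j-g(Z)|\le\eta,\qquad|\theta\cdot\xi_j|\le7\sqrt\ell, \tag{16}$$

and also

$$\Big|\frac1{m\sigma}\sum_j(g_j-\bar g)\xi_j-G(Z)\Big|\le\eta. \tag{17}$$

Here (16) follows from Gaussian concentration, since $g(Z+\sigma\xi)$ is a $\sigma L$-Lipschitz function of $\xi$. Inequality (17) follows from Chebyshev's inequality, since the mean square error of this sample covariance is $O(L^2n/m)$. Part (c) is immediate from (16) and (17).

Suppose now that (16) and (17) hold and that the prover's numbers satisfy (4). Let $\delta$ be the fraction of indices for which $|v_j-g_j|>3\sigma\eta$. The last check rejects with probability at least $\delta$, so we need only consider $\delta<1$.

Some $v_j$ is then within $3\sigma\eta$ of $g_j$. By (4) and (16), this implies $|g(Z)+c|\le\epsilon/15$, which proves (a). It also implies $|v_j-g_j|\le31\sigma L\sqrt\ell$ for every $j$. Now

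$$\sum_j(v_j-\bar v)\xi_j-\sum_j(g_j-\bar g)\xi_j=\sum_j(v_j-g_j)(\xi_j-\bar\xi).$$

Take the inner product with $\theta/(m\sigma)$, and use (4), (16) and (17). This gives

$$|S+G(Z)|\le N^{-3}+\eta+14\sqrt\ell\,\big(3\eta+31\delta L\sqrt\ell\big)\le2N^{-3}+434\,\delta L\ell,$$

which proves (b). □

### 4.6 Soundness

One difficulty remains. Lemma 5 requires a bound on the true covariance, but the prover chose our coordinates and may have concealed long directions of $K$. We deal with this by increasing $g$ in regions which the walk almost never finishes in. The change is made only in the analysis.

Let $b$ be as in Lemma 2, and put $\psi_\theta(x)=(|\theta\cdot x|-b)_+$ for a unit vector $\theta$. A *modification* of $g$ is a function

$$f=g+\sum_{j=1}^J\alpha_j\psi_{\theta_j},\qquad0\le\alpha_j\le1,\qquad0\le J\le10n\ell.$$

It is convex, nonnegative and $O(n\ell)$-Lipschitz.

**Lemma 8** *Suppose a trial rejects with probability $p$. Relative to any fixed modification $f$, the errors satisfy*

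$$\Pr(|Y_\tau|>\epsilon/10)\le p+O(\eta),\qquad\mathbf E|D_\tau|\le434L\ell\,p+N^{-2}.$$

**Proof** By Lemma 2 and (11), with probability $1-O(\eta)$ we have $f=g$ on $B(Z_\tau,1)$, together with $|S_\tau|\le3L$ and $\mathcal E\le N^{-30}$. On this event Lemma 1 gives, in terms of the computed values,

$$Y_\tau=-g(Z)-c+O(\eta),\qquad D_\tau=-G(Z)-S+O(\eta).$$

The first assertion now follows from Lemma 7(a).

On the same event $|S+G(Z)|\le5L$, so the minimum in Lemma 7(b) is attained by its second term. This event therefore contributes at most $434L\ell(p+O(\eta))+3N^{-3}$ to $\mathbf E|D_\tau|$.

On its complement we use $|D_\tau|\le O(n\ell)+|S_\tau|$. By Lemma 2 and the Cauchy–Schwarz inequality, the contribution is $O(n\ell\eta+N^{-7})$. The terms not involving $p$ sum to less than $N^{-2}$. □

**Lemma 9** *If some strategy makes a trial reject with probability less than $p_0$, then $\hat V$ is an $\epsilon$-approximation.*

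**Proof** For a modification $f$, call $w(f)=\exp u_f(T,0)$ its *weight*. Thus $Y_0=\ln w(f)-c_0$. We proceed in three steps.

*Step 1. Every modification has $w(f)>e^{c_0-\epsilon/4}$.*

Otherwise $Y_0\le-\epsilon/4$. Since $e^Y$ is a supermartingale,

$$\Pr(Y_\tau\ge-\epsilon/10)\le e^{-3\epsilon/20}\le1-\epsilon/10. \tag{18}$$

This contradicts Lemma 8.

*Step 2. We have $w(g)<e^{c_0+\epsilon/4}$.*

Suppose not, and start with $f=g$. If some unit vector $\theta$ has $w(f+\psi_\theta)<w(f)/8$, choose $\alpha\in(0,1)$ by continuity so that $w(f+\alpha\psi_\theta)=w(f)/2$. Replace $f$ by $f+\alpha\psi_\theta$, and repeat.

All the weights lie between $e^{-5n\ell}$ and $1$. For the lower bound, integrate over $B(0,1/L)$, where $f\le1$. Hence the process stops within $8n\ell$ replacements, and every function considered is a modification. By Step 1, the weight after a replacement is

$$\tfrac12w(f)>4w(f+\psi_\theta)>4e^{c_0-\epsilon/4}>e^{c_0+\epsilon/4}.$$

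The final function $f$ therefore still has $Y_0\ge\epsilon/4$.

For this $f$ and every $\theta$, we have $\int e^{-\psi_\theta}d\mu_{T,0}\ge1/8$. If $\theta\cdot x$ has standard deviation $v$ under $\mu_{T,0}$, its density is at most $1/v$, and so this integral is at most $(2b+2)/v$. Hence $v\le17b$.

We may thus apply Section 4.4 with $\Lambda=(17b)^2$. We have $t_1\le\Lambda=O(\ell^3)$ and $t_*=O(\ell^5)$. By Lemma 8, $Y_\tau\le\epsilon/10\le Y_0-\epsilon/8$ with probability at least $0.9$. Lemmas 5 and 8 now give

$$\frac{\epsilon}{C\ell^{5/2}}\le\mathbf E|D_\tau|\le434L\ell\,p_0+N^{-2}\le\frac{C\epsilon}{C_3\ell^{5/2}}+N^{-2},$$

where $C$ does not depend on $C_3$. Since $\epsilon\ge1/N$, this is a contradiction when $C_3$ and $N$ are large.

*Step 3. We have $K\subseteq B(0,40bn)$.*

Now take $f=g$. Steps 1 and 2 show that $\int e^{-\psi_\theta}d\mu_{T,0}\ge e^{-\epsilon/2}>0.6$ for every $\theta$. Each slab $|\theta\cdot x|\le2b$ therefore has measure at least $1/2$.

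Suppose that $y\in K$ has $|y|>40bn$, and let $\theta=y/|y|$. Translate the slab by $4bj\theta$, for $j=1,\dots,10$. By subadditivity, each translation increases $g$ by at most $1$. It multiplies the Gaussian factor by at least $\exp(-(42b)^2/2T)\ge0.9$. The ten translates have disjoint interiors and total measure at least $4.5/e>1$, which is impossible.

To finish, Step 3 and (8) show that the right side of (9) is at most $\epsilon/100$. By Steps 1 and 2,

$$\big|\ln(\mathrm{vol}_n(K)/\hat V)\big|\le\epsilon/4+\epsilon/100<\ln(1+\epsilon). \qquad □$$

Soundness follows. If $B(0,r)\not\subseteq K$, we apply Lemma 6. Otherwise, if $\hat V$ is not an $\epsilon$-approximation, each trial rejects with probability at least $p_0$, whatever happened in earlier trials. All of them are passed with probability at most $e^{-2}<1/4$.

### 4.7 The honest prover

The honest prover uses the known polynomial time algorithms for volume and for log-concave sampling [1, 7, 20]. It evaluates $g$ by bisection.

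For the rounding step it sends independent, nearly uniform points of $K$. Polynomially many points determine all moments of order at most four, in isotropic coordinates, to any fixed inverse polynomial accuracy. Thus, with probability at least $0.99$, the list satisfies (1), by (5), and a uniform point $U$ of $K$ has $\mathbf EUU^T\preceq3I$ in the verifier's coordinates.

The listed points are in $K$, so Lemma 6 gives $B(0,r)\subseteq K$. Only a fraction $O(n\eta)$ of a nearly isotropic body lies within $\eta$ of its boundary. The membership tests are therefore passed with probability at least $0.99$.

From here on take $f=g$. The prover computes $\hat V$ within a factor $e^{\epsilon/100}$, and takes $a$ within $h$ of the mean of $\mu_{T,0}$. Both computations succeed with probability at least $0.99$. By (8), the measure $\mu_{T,0}$ has second moment matrix at most $10I$, and so $|a|\le4$. By (7) and (9), $|D_0|\le h$ and $|Y_0|\le\epsilon/50$.

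At each step the prover estimates the covariance of $\mu_{t,Z}$ by sampling. Using (7), it sends a matrix $H$ within $h$ of $\nabla^2u(t,Z)$, with failure probability at most $h^2$. It ensures that $\|H\|\le3/t$ in every case. We first analyse the walk in which these matrices are always used, and then show that (3) holds along it with high probability.

For $t\ge\sigma^2$, the derivatives of $\nabla^2u$ in $z$ and $t$ are bounded by a fixed power of $N$. Indeed, the third and fourth derivatives of $u$ in $z$ are cumulants of $\mu_{t,z}$ divided by $t^3$ and $t^4$, and $A\preceq tI$. The derivative in $t$ is then bounded using (6) and $|\nabla u|\le L$. It follows from (11) that

$$\mathbf E\|\nabla^2u(t,Z_s)-H_s\|_{HS}^2\le N^Ch^{1/2}.$$

By (12),

$$\frac d{ds}\mathbf E|D|^2\le\frac2t\,\mathbf E|D|^2+N^Ch^{1/2}.$$

The integrating factor is at most $(T/\sigma^2)^2$, which is again a fixed power of $N$. Hence $\mathbf E|D_s|^2\le N^Ch^{1/2}$ throughout, with a new $C$ independent of $h$.

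Take $h$ sufficiently small. Doob's inequality and (12) then show that, with probability $1-O(\eta)$,

$$\sup_s|D_s|\le\eta,\qquad|Y_\tau-Y_0|\le\eta. \tag{19}$$

In particular $|S_s|\le L+\eta$. By (11) we may also assume that every matrix sent is within $T^{-2}$ of the ideal Hessian at the start of its step.

Apply Lemma 4 with $\Lambda=10$, for which $t_*=t_1$. Except with further probability $\eta$, we have $\|A_s\|<20$ whenever $t\ge t_1$. Since $A_s\preceq tI$ always, (7) gives

$$\|I+t\nabla^2u\|\le\min\{1,t_1/t\}$$

throughout the walk. Thus (3) holds at every step, and the verifier never substitutes a matrix of its own.

Finally, (19), (11) and Lemma 1 give the hypotheses of Lemma 7(c). Each trial is therefore passed with probability $1-O(\eta)$. There are $O(N\ell^4)$ trials, so the verifier announces an $\epsilon$-approximation with probability greater than $3/4$. This completes the proof of Theorem 2.

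## 5 One-sided checks

The dishonest prover of Theorem 1 understates the volume. A buyer is more likely to fear the opposite, and this fear is much cheaper to dispel.

**Corollary 1** *Suppose that soundness is required only against numbers $\hat V>(1+\epsilon)\mathrm{vol}_n(K)$. Then the protocol of Theorem 2 can be run at cost $O(1/\epsilon+\log n)$.*

**Proof** The rounding step costs $O(\ell)$ calls, and we may again assume $B(0,r)\subseteq K$. If $\hat V>(1+\epsilon)\mathrm{vol}_n(K)$, the left inequality in (9) gives $Y_0\le-\epsilon/4$ for $f=g$. By (18) and Lemma 8, each trial rejects with probability at least $\epsilon/10-O(\eta)$. Hence $O(1/\epsilon)$ trials suffice. □

**Remark 2** We have not determined the logarithmic factors between Theorems 1 and 2. Also, our protocol has polynomially many rounds. We do not know whether a single certificate of polynomial length can be checked with nearly linearly many oracle calls.
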